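\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}
\newcommand{\KL}[2]{\mathrm{D_{KL}}(#1\,\|\,#2)}
\newcommand{\Bary}{\mathcal E}
\newcommand{\PS}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{An Optimal First-Order Method for Wasserstein Barycenters\\ of Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unregularized Wasserstein barycenter functional is convex but nonsmooth, and the known guarantee for Fisher--Rao mirror descent is the nonsmooth rate $T^{-1/2}$. We show that the same optimal transport subproblems suffice for the rate $T^{-1}$, for arbitrary compactly supported inputs. Our algorithm computes Kantorovich potentials at a mixture containing a small radial dilation of the current iterate. A new dimension-free inequality shows that this dilation makes the potentials stable. On a domain of radius $R$, the last iterate has error $O(R^2(1+\mathrm{KL})/T)$, where $\mathrm{KL}$ is the divergence of a barycenter from the initialization. From a uniform initialization, the error is $O(R^2d\log T/T)$ for all inputs, whether discrete, continuous or singular. Inexact potentials are allowed. We also prove that the dimension-free rate is optimal up to a constant among all methods that observe averages over the inputs to polynomial precision.
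\end{abstract}

\section{Introduction}
The Wasserstein barycenter \citep{AC} is a standard notion of mean for distribution-valued data. Good solvers for two-marginal optimal transport (OT) exist for many types of data, so a basic question is how many rounds of two-marginal problems it takes to compute a barycenter. The fixed-point iteration of \citet{AE} uses one round per step. It has explicit rates for Gaussian inputs \citep{CMRS}, but in general it can stop at a suboptimal measure. Global guarantees come from convexity under mixtures, which \citet{CD} used on a fixed support. Recently, \citet{XZC} introduced FRBary, a mirror descent in the Fisher--Rao geometry that treats point clouds and densities together. They proved that the best of its first $T$ iterates has error $O(\log T/\sqrt T)$, and left open the convergence of the whole sequence and the effect of inexact potentials. The dual method of \citet{SGA} has a guarantee of the same order. This is the usual rate of nonsmooth convex optimization, and the barycenter functional is indeed nonsmooth: for discrete inputs it is piecewise linear on every finite support.

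Faster guarantees are known for discrete inputs when one works directly with the underlying linear program. On a fixed support of size $M$, \citet{DT} reach accuracy $\varepsilon$ for $n$ inputs in $\widetilde O(nM^2/\varepsilon)$ operations, by a primal--dual method on the transport plans. In fixed dimension, the discrete problem can be solved exactly in polynomial time \citep{AB1,WRK}, while in general it is NP-hard \citep{AB2}. These results do not say what can be achieved from Kantorovich potentials, which are available for every type of input.

\subsection{Our Contribution}
We determine the optimal dimension-free rate for this problem.
\begin{itemize}
\item We give a modification of FRBary that solves the same number of unregularized OT problems per iteration and converges at rate $O(1/T)$ when a barycenter has finite KL divergence from the initialization. From a uniform initialization, the rate is $O(d\log T/T)$ with no assumption on the inputs. The bounds hold at every iterate, use one explicit constant step size, and allow inexact potentials (Theorems~\ref{thm:main} and~\ref{thm:all}).

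\item The analysis rests on a new strong concavity inequality for the Kantorovich dual (Lemma~\ref{lem:radial}). It requires only that the source measure dominate a multiple of a radial dilation. It needs no density bound or log-concavity, and its constant does not depend on the dimension.

\item We prove a matching lower bound of order $1/T$ (Theorem~\ref{thm:lower}). It applies to randomized methods with unlimited computation, even if in each round they may average exponentially many arbitrary bounded statistics of the inputs.
\end{itemize}
Our results count rounds of OT problems rather than arithmetic operations, and we report no experiments. The lower bound uses dimension $d\asymp\log T$ and finite precision, so it does not exclude faster rates in a fixed dimension.

\paragraph{Notations.} The set $\Omega\subset\R^d$ is compact and convex, and $\PS(\Omega)$ is the set of probability measures on it. After a translation we assume $0\in\Omega$, and we put $R=\max_{x\in\Omega}\norm{x}>0$. We write $x\cdot y$ for the Euclidean inner product, $\ip{f,\nu}=\int f\,d\nu$, $\osc f=\sup_\Omega f-\inf_\Omega f$, and $[K]=\{1,\dots,K\}$.

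\section{Preliminaries}
\paragraph{Kantorovich potentials.} Let $\mu\in\PS(\Omega)$. A \emph{potential for $\mu$} is a function
\[
\phi(x)=\min_{y\in\mathcal Y}\bigl\{\tfrac12\norm{x-y}^2-\psi(y)\bigr\},\qquad x\in\R^d,
\]
where $\mathcal Y$ is closed, $\supp\mu\subset\mathcal Y\subset\Omega$, and $\psi$ is continuous on $\mathcal Y$ with $\ip{\psi,\mu}=0$. The last condition only fixes the additive constant. By Kantorovich duality \citep[Chapter~1]{San}, every $\lambda\in\PS(\Omega)$ satisfies
\[
\gap(\phi;\lambda)\coloneqq\tfrac12W_2^2(\lambda,\mu)-\ip{\phi,\lambda}\ge0,
\]
and the gap vanishes for some potential, denoted $\phi_{\lambda\to\mu}$. The function $\norm{x}^2/2-\phi(x)$ is a maximum of affine functions with slopes in $\Omega$, and the cost takes values in $[0,2R^2]$ on $\Omega^2$. Hence
\begin{equation}\label{eq:lip}
\tfrac12\norm{\cdot}^2-\phi\text{ is $R$-Lipschitz on }\R^d,\qquad
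\phi\text{ is $2R$-Lipschitz on }\Omega,\qquad \osc\phi\le2R^2.
\end{equation}

\paragraph{Wasserstein barycenter.} Given $\mu_1,\dots,\mu_n\in\PS(\Omega)$ and positive weights $w_i$ summing to one, a barycenter $\lambda^\star$ minimizes
\[
\Bary(\lambda)=\sum_{i=1}^n\frac{w_i}{2}W_2^2(\lambda,\mu_i),\qquad\lambda\in\PS(\Omega).
\]
The first variation $\sum_iw_i\phi_{\lambda\to\mu_i}$ is a subgradient of $\Bary$ at $\lambda$. We call a Borel function $g$ a \emph{$\delta$-accurate first variation at $\lambda$} if there are potentials $\phi_i$ for $\mu_i$ such that
\begin{equation}\label{eq:oracle}
\sum_iw_i\gap(\phi_i;\lambda)\le\delta,\qquad \sup_\Omega\Bigl|g-\sum_iw_i\phi_i\Bigr|\le\delta.
\end{equation}
This covers both early termination of the OT solvers and rounding of their output.

\paragraph{Radial dilation.} For a bounded Borel function $f$ on $\Omega$, define its radial average and radial oscillation by
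\[
Af(x)=\int_0^1f(sx)\,ds,\qquad V[f](x)=\sup_{s,t\in[0,1]}|f(sx)-f(tx)|.
\]
The \emph{radial dilation} $A^*\rho$ of $\rho\in\PS(\Omega)$ is the law of $UX$, where $X\sim\rho$ and $U\sim\mathrm{Unif}[0,1]$ are independent. Thus $\ip{f,A^*\rho}=\ip{Af,\rho}$.

\section{Dilated Mirror Descent for Wasserstein Barycenter}
FRBary performs the update $\rho^{k+1}\propto\rho^k\exp(-\eta_kg^k)$, where $g^k$ is the first variation at $\rho^k$. When $\rho^k$ concentrates on separated regions, a tiny transfer of mass between them can change the potentials by a constant. The nonsmooth analysis therefore calls for vanishing step sizes.

Our starting point is that joining the mass to the origin removes this instability. Lemma~\ref{lem:radial} in the Appendix shows that if $\lambda\ge\beta A^*\rho$ as measures, then any two potentials for the same input satisfy
\begin{equation}\label{eq:radial}
\beta\int V[\phi_0-\phi_1]^2\,d\rho\le8R^2\bigl(\gap(\phi_0;\lambda)+\gap(\phi_1;\lambda)\bigr).
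\end{equation}
The integral dominates the variance of $\phi_0-\phi_1$ under $\rho$, which is the squared dual norm of the Fisher--Rao metric at $\rho$.

Using \eqref{eq:radial} as an ordinary smoothing device would gain nothing. Heuristically, a dilation of weight $\beta$ costs a bias $\beta$ and buys smoothness $1/\beta$ relative to entropy. Mirror descent then has error $\beta+1/(\beta T)$, which is at least $T^{-1/2}$, and entropy-smooth minimization cannot be accelerated in general \citep{AO}. We instead evaluate the potentials at the running average of the iterates, and mix in a dilation of the newest iterate only. At step $k$, the evaluation point then moves by order $1/k$, which is also the weight of the dilation. A correction term compensates for the motion of the dilated part.

\begin{algorithm}[ht]
\caption{Dilated mirror descent for minimizing $\Bary$}\label{alg:main}
\begin{algorithmic}[1]
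\Require Initial measure $\rho^0\in\PS(\Omega)$; step size $\eta=1/(40R^2)$; accuracies $R^2/4\ge\delta_0\ge\delta_1\ge\dots\ge0$.
\For{$k=0,1,2,\dots$}
\State Form the barycenter estimate
\[\lambda^k=\frac{\rho^0+\dots+\rho^k+A^*\rho^k}{k+2}.\]
\State Compute a $\delta_k$-accurate first variation $g^k$ at $\lambda^k$.
\State With the convention $g^{-1}=g^0$, update
\[\rho^{k+1}\propto\rho^k\exp\Bigl(-\eta\bigl[g^k+(I-A)(g^k-g^{k-1})\bigr]\Bigr).\]
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Relation to accelerated methods.} The correction is a variant of optimistic mirror descent \citep{RS}. Combining optimism with gradients at running averages is a known route to acceleration for smooth objectives \citep{WA,Cut}. The left side of \eqref{eq:radial} plays the role of the weighted quadratic term in the area-convex regularizer of \citet{She}, which underlies \citet{JST} and \citet{DT}. Those methods add such a term to their proximal subproblems. Here it is supplied by the unmodified OT problem, through the choice of the source measure.

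\paragraph{Comparison with stability estimates.} \citet{DM} proved strong concavity of the Kantorovich dual for source densities bounded above and below on a convex set; see \citet{LM} for sharp stability with log-concave sources. Our iterates can approach a discrete measure, so these hypotheses do not hold uniformly. Like \citet{Ford}, we measure concavity through a Jensen gap. We bound it separately on each segment from the origin.

\paragraph{Implementation.} The algorithm stores $\rho^k$, the running sum, and $g^{k-1}$. Its extra work over FRBary is one application each of $A$ and $A^*$. These are one-dimensional integrals along rays, and their number does not grow with $n$. Additive constants in $g^k$ have no effect. If $\rho^0$ is absolutely continuous, then so is every $\lambda^k$. The subproblems are then semi-discrete for point clouds and continuous for densities.

\section{Convergence Analysis}
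Applying \eqref{eq:radial} to consecutive potentials bounds the error of each entropic step by a Bregman divergence of $\Bary$. The same divergence appears with a negative sign when the running average is updated. The two terms cancel, which gives the following theorem. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Let $\mu_1,\dots,\mu_n,\rho^0\in\PS(\Omega)$ be arbitrary. For every $T\ge0$ and $\nu\in\PS(\Omega)$, Algorithm~\ref{alg:main} satisfies
\[
\Bary(\lambda^T)-\Bary(\nu)\le\frac{R^2\bigl(40\,\KL{\nu}{\rho^0}+13\bigr)}{T+2}+\frac1{T+2}\sum_{k=0}^T(4k+13)\delta_k.
\]
\end{theorem}

With $\nu=\lambda^\star$ and exact potentials, this gives a last-iterate rate $O(1/T)$ under the hypotheses for which \citet[Theorem~4.1]{XZC} obtain a best-iterate rate $O(T^{-1/2})$. The constants do not depend on $d$, $n$ or the weights. Accuracy $\delta_k=O(R^2/T^2)$ preserves the rate. The theorem also extends to closed manifolds of nonnegative curvature; see the end of Appendix~\ref{app:main}.

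A singular barycenter has infinite divergence from any density. Comparing with a smoothed barycenter, as \citet{XZC} do for discrete inputs, costs only a logarithm.

\begin{theorem}\label{thm:all}
Suppose that $\Omega$ has nonempty interior and $\rho^0$ is uniform on $\Omega$. Let $\delta_k\le R^2/(k+2)^2$. Then, for arbitrary $\mu_1,\dots,\mu_n\in\PS(\Omega)$ and every $T\ge0$,
\[
\Bary(\lambda^T)-\Bary(\lambda^\star)\le R^2\,\frac{(40d+7)\log(T+2)+17}{T+2}.
\]
\end{theorem}

Thus $\widetilde O(dR^2/\varepsilon)$ rounds of two-marginal problems always suffice for accuracy $\varepsilon$. Since $\Bary$ is continuous on the compact space $(\PS(\Omega),W_2)$, the $W_2$ distance from $\lambda^T$ to the set of barycenters tends to zero. In particular, the whole sequence converges whenever the barycenter is unique.

\section{Optimality of the Rate}
Both FRBary and Algorithm~\ref{alg:main} process each input separately and average the results. We prove a lower bound for methods of this form, using the statistical query model of \citet{Kea}; see \citet{FGV} for its role in convex optimization.

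A \emph{$T$-round averaging method with tolerance $\tau$} works as follows. In each round it chooses up to $2^T$ functions $f:\PS(\Omega)\to[-1,1]$, depending on a random seed and on earlier answers. For each $f$, it receives a number within $\tau$ of $\sum_iw_if(\mu_i)$. After $T$ rounds it outputs $\widehat\lambda\in\PS(\Omega)$. Neither its computation nor the support of $\widehat\lambda$ is restricted.

\begin{theorem}\label{thm:lower}
For every $p\ge2$ there is $C_p$ such that the following holds for all sufficiently large $T$. Let $\Omega$ be the centered ball of radius $R$ in dimension $d=\lceil C_p\log T\rceil$. There is a finite set $\mathcal X\subset\Omega$ such that, for every $T$-round averaging method with tolerance $T^{-p}$, there are equally weighted discrete inputs and valid answers for which:
\begin{enumerate}
\item[(i)] the uniform measure on some half of $\mathcal X$ is a barycenter;
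\item[(ii)] with probability at least $1/3$,
\[\Bary(\widehat\lambda)-\min\Bary\ge\frac{2^{-12}R^2}{T+2}.\]
\end{enumerate}
If \textup{(i)} is dropped and the constant in \textup{(ii)} is halved, one can take $n=\lceil16T^{2p+1}\rceil$.
\end{theorem}

This model contains every first-order method that must cope with errors of size $6R^2\tau$, where $\tau=T^{-p}$. Indeed, fix a choice of $\phi_{\lambda\to\mu}$ for each pair $(\lambda,\mu)$. Its integral against $\lambda$ lies in $[0,2R^2]$, so $|\phi_{\lambda\to\mu}|\le4R^2$ on $\Omega$ by \eqref{eq:lip}. An $R\tau$-net of $\Omega$ needs at most $(3/\tau)^d\le2^T$ points. Query $\mu\mapsto\phi_{\lambda\to\mu}(x)/(4R^2)$ at each point $x$ of the net, rescale, and extend by nearest neighbors. This produces a $6R^2\tau$-accurate first variation in one round, and hence also the objective value to the same accuracy.

In particular, take $p\ge3$ and run Algorithm~\ref{alg:main} from the uniform measure on $\mathcal X$. Computing $\lambda^T$ takes $T$ rounds. Every instance satisfying (i) has $\KL{\lambda^\star}{\rho^0}=\log2$, so Theorem~\ref{thm:main} bounds the error by $41R^2/(T+2)$ for large $T$. The upper and lower bounds therefore match up to an absolute constant.

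The hard instances are chains, as in classical lower bounds for gradient methods \citep{Nes}. Consecutive layers are joined by random matchings, and we show that a round of averages uncovers only one new layer at each end. The Fourier argument for this step follows the approach of \citet{GKKRW} to the hidden matching problem.

\section{Conclusion}
Although the barycenter functional is nonsmooth, it can be minimized at rate $1/T$ from ordinary Kantorovich potentials, and this dimension-free rate is optimal for averaging methods. It remains open whether the linear dependence on the KL divergence is necessary, and what the optimal rate is in a fixed dimension $d\ge2$.

\appendix
\section{Technical Details}
\subsection{Technical Lemmas}

\begin{lemma}\label{lem:radial}
Let $\mu,\lambda,\rho\in\PS(\Omega)$ and $\beta>0$ satisfy $\lambda\ge\beta A^*\rho$. Then \eqref{eq:radial} holds for any two potentials $\phi_0,\phi_1$ for $\mu$.
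\end{lemma}

\begin{proof}
Let $\psi_0,\psi_1$ be the functions defining $\phi_0,\phi_1$. Let $\bar\phi$ be the potential defined by $(\psi_0+\psi_1)/2$ on $\supp\mu$. Put
\[
u_j=\tfrac12\norm{\cdot}^2-\phi_j,\qquad \bar u=\tfrac12\norm{\cdot}^2-\bar\phi,\qquad J=2\bar\phi-\phi_0-\phi_1=u_0+u_1-2\bar u.
\]
Since $\gap(\bar\phi;\lambda)\ge0$,
\begin{equation}\label{eq:J}
\ip{J,\lambda}\le\gap(\phi_0;\lambda)+\gap(\phi_1;\lambda).
\end{equation}
For $y\in\supp\mu$ and $z\in\R^d$, we have $u_j(z)\ge z\cdot y-\norm{y}^2/2+\psi_j(y)$. Apply this to $u_0$ at $z+h$ and to $u_1$ at $z-h$, add, and maximize over $y$. This gives $2\bar u(z)\le u_0(z+h)+u_1(z-h)$, that is,
\begin{equation}\label{eq:shift}
J(z)\ge u_0(z)-u_0(z+h)+u_1(z)-u_1(z-h)\qquad\text{for all }z,h\in\R^d.
\end{equation}
Taking $h=0$ shows that $J\ge0$.

Fix $x\in\Omega$ and $0\le a<b\le1$. By \eqref{eq:lip}, the functions $f_j(s)=u_j(sx)$ are $R^2$-Lipschitz on $\R$. Hence, for every $t\in\R$,
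\[
\int_a^b\bigl(f_j(s+t)-f_j(s)\bigr)ds=\int_0^t\bigl(f_j(b+r)-f_j(a+r)\bigr)dr\le t\bigl(f_j(b)-f_j(a)\bigr)+R^2t^2.
\]
Let $\omega=(f_1-f_0)(b)-(f_1-f_0)(a)$. Integrating \eqref{eq:shift} with $z=sx$ and $h=tx$ yields
\[
AJ(x)\ge\int_a^bJ(sx)\,ds\ge t\omega-2R^2t^2.
\]
The choice $t=\omega/(4R^2)$ gives $\omega^2\le8R^2AJ(x)$. Since $u_1-u_0=\phi_0-\phi_1$, maximizing over $a,b$ gives $V[\phi_0-\phi_1]^2\le8R^2AJ$. Finally, $\beta\ip{AJ,\rho}\le\ip{J,\lambda}$ because $J\ge0$, and \eqref{eq:J} completes the proof.
\end{proof}

The next two lemmas are used only for the lower bound. Let $K$ be even, let $\mathfrak S_K$ be the set of permutations of $[K]$, and let $\Theta=\{\theta\in\{\pm1\}^K:\prod_b\theta_b=1\}$. For $\theta,\theta'\in\Theta$, let $Q_{\theta,\theta'}$ be the law of $(\pi,z)\in\mathfrak S_K\times\Theta$, where $\pi$ is uniform and $z_b=\theta_b\theta'_{\pi(b)}$. Let $Q_0$ be the uniform law on $\mathfrak S_K\times\Theta$.

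\begin{lemma}\label{lem:hide}
Let $q\ge2$ be an integer, $\epsilon\in(0,1]$, and $K\ge256q^3/\epsilon^2$. If $\theta,\theta'$ are independent and uniform on $\Theta$, then every $f:\mathfrak S_K\times\Theta\to[-1,1]$ satisfies
\[
\mathbb P\bigl(|\ip{f,Q_{\theta,\theta'}}-\ip{f,Q_0}|>\epsilon\bigr)\le8\cdot2^{-q}.
\]
\end{lemma}

\begin{proof}
We use the hypercontractive inequality \citep[Theorem~9.21]{OD}: a polynomial $F$ of degree at most $r$ in independent uniform signs satisfies $\norm{F}_q\le(q-1)^{r/2}\norm{F}_2$.

Extend $f$ by zero to $\mathfrak S_K\times\{\pm1\}^K$ and write $f(\pi,z)=\sum_{S\subset[K]}\hat f(\pi,S)z^S$, where $z^S=\prod_{b\in S}z_b$. For now, let $\theta,\theta'$ be uniform on the whole cube, and set
\[
F_j(\theta,\theta')=\sum_{|S|=|S'|=j}\E_\pi\bigl[\hat f(\pi,S)\mathbf 1\{\pi(S)=S'\}\bigr]\,\theta^S(\theta')^{S'}.
\]
On $\Theta^2$ we have $\ip{f,Q_{\theta,\theta'}}=\sum_{j=0}^KF_j$ and $\ip{f,Q_0}=F_0+F_K$. The $F_j$ are orthogonal. Since $\mathbb P(\pi(S)=S')=\binom Kj^{-1}$, the Cauchy--Schwarz inequality and Parseval's identity give
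\[
\norm{F_j}_2^2\le\binom Kj^{-1}c_j,\qquad c_j\coloneqq\E_\pi\sum_{|S|=j}\hat f(\pi,S)^2,\qquad\sum_jc_j\le1.
\]

Let $1\le j\le q$. The polynomial $F_j$ has degree at most $2j$. So does $\theta^{[K]}(\theta')^{[K]}F_{K-j}$, which has the same absolute value as $F_{K-j}$. Using $\binom Kj\ge(K/q)^j$, we obtain
\[
\norm{F_j}_q,\ \norm{F_{K-j}}_q\le(q^3/K)^{j/2}\le(\epsilon/16)^j.
\]
The sum of these $2q$ terms has $L^q$ norm at most $\epsilon/4$. By Markov's inequality, its absolute value exceeds $\epsilon/2$ with probability at most $2^{-q}$.

The sum over $q<j<K-q$ has second moment at most $\binom Kq^{-1}\le(\epsilon^2/256)^q$. By Chebyshev's inequality, its absolute value also exceeds $\epsilon/2$ with probability at most $2^{-q}$. Conditioning on $\Theta^2$, which has probability $1/4$, proves the claim.
\end{proof}

\paragraph{Chain instances.} We now construct the hard inputs, with $\Omega$ the centered ball of radius $2$. Let $L=2T+4$ and $m=T+2$, and let $K\ge2^{52}$ be even. A \emph{vertex} is a triple $u=(s,b,\sigma)\in[L]\times[K]\times\{\pm1\}$, and $s$ is its \emph{layer}. Choose unit vectors $e_u\in\R^d$ with
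\begin{equation}\label{eq:orth}
|e_u\cdot e_v|\le2^{-21}\qquad(u\ne v).
\end{equation}
By Hoeffding's inequality, normalized random sign vectors satisfy \eqref{eq:orth} with positive probability once $d\ge C\log(KL)$, for an absolute constant $C$. Put $\mathcal X=\{\pm e_u\}$.

The hidden parameter is $\theta=(\theta_1,\dots,\theta_L)\in\Theta^L$, with $\theta_1=\theta_L=(1,\dots,1)$. Set $\chi(s,b,\sigma)=\sigma\theta_{s,b}$, and call $u$ \emph{good} if $\chi(u)=1$. A random input $\mu\sim P_\theta$ is generated as follows.
\begin{enumerate}
\item Independently draw a uniform parity (odd or even), a uniform sign $\zeta$, and \emph{links} $\xi_s=(\pi_s,z_s)\sim Q_{\theta_s,\theta_{s+1}}$ for $s\in[L-1]$.
\item For each $s\in[L-1]$ of the chosen parity and all $b,\sigma$, form the edge
\[\{(s,b,\sigma),\ (s+1,\pi_s(b),-\sigma z_{s,b})\}.\]
If the parity is even, add the one-vertex edges $\{(1,b,+1)\}$ and $\{(L,b,+1)\}$ for all $b$.
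\item An edge $\{u,v\}$ contributes the two atoms $\pm(e_u+\zeta e_v)$, and an edge $\{u\}$ contributes $\pm e_u$. Let $\mu$ be uniform on these atoms, which are distinct by \eqref{eq:orth}.
\end{enumerate}
Steps 2 and 3 do not use $\theta$. The ends of a two-vertex edge have opposite values of $\chi$. For either parity there are $KL$ disjoint edges, each containing exactly one of the $KL$ good vertices.

Step 1 has finitely many equally likely outcomes. We take the resulting measures as the inputs, with equal weights, so that $\Bary(\lambda)=\E\,W_2^2(\lambda,\mu)/2$. Let $B_u$ be the set of points within distance $1/8$ of $\{\pm e_u\}$. These sets are disjoint. Define
\[
h_\theta=\sum_{u\text{ in layer }m}\chi(u)\mathbf 1_{B_u}.
\]

\begin{lemma}\label{lem:chain}
The uniform measure $\lambda^\star$ on $\{\pm e_u:u\text{ good}\}$ is a barycenter, and every $\lambda\in\PS(\Omega)$ satisfies
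\[
\Bary(\lambda)-\Bary(\lambda^\star)\ge2^{-9}\bigl(1/L-\ip{h_\theta,\lambda}\bigr).
\]
\end{lemma}

\begin{proof}
Let $C_0=\E\ip{\norm{\cdot}^2/2,\mu}$. Couple $\lambda^\star$ with $\mu$ by sending $\pm e_u$ to $\pm(e_u+\zeta e_v)$, where $v$ is the other end of the edge containing $u$; omit the second term for a one-vertex edge. Since $\E\zeta=0$, the mean inner product under this coupling is $1$. Hence $\Bary(\lambda^\star)\le C_0-1/2$.

\emph{Dual variables.} Fix $\gamma\in[0,2^{-9}]$. Give each edge, and its two atoms, the label $\ell=\gamma\chi(v)$, where $v$ is the vertex of the edge whose layer is nearest to $m$. Thus an edge containing $u$ has label $-\gamma\chi(u)$ if it leads from $u$ toward layer $m$, and label $\gamma\chi(u)$ otherwise. If $u$ is covered by an edge under both parities, its two labels have average
\[
\bar\ell_u\coloneqq\gamma\chi(u)\,\mathbf 1\{u\text{ is in layer }m\}.
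\]
Summing over the good vertices gives $\E\ip{\ell,\mu}=\gamma/L$. Define $\Phi(x)=\max_{y\in\supp\mu}\{x\cdot y+\ell(y)\}$. Since $x\cdot y\le\Phi(x)-\ell(y)$,
\begin{equation}\label{eq:dual}
\Bary(\lambda)\ge C_0+\gamma/L+\ip*{\tfrac12\norm{\cdot}^2-\E\Phi,\lambda}.
\end{equation}
We claim that
\begin{equation}\label{eq:point}
\tfrac12\norm{x}^2-\E\Phi(x)\ge-\tfrac12-\gamma h_\theta(x)\qquad(x\in\Omega).
\end{equation}
Write $a_u=x\cdot e_u$. The contribution of an edge $\{u,v\}$ to the maximum defining $\Phi(x)$ is $|a_u+\zeta a_v|+\ell$, with $a_v$ replaced by $0$ for a one-vertex edge.

\emph{Case 1: $x\in B_u$.} Then $|a_u|\ge7/8$, and $|a_v|\le1/7$ for $v\ne u$. An edge containing $u$ contributes more than $2/3$, and any other edge less than $1/3$. Also $\E_\zeta|a_u+\zeta a_v|=|a_u|$. So $\E\Phi(x)=|a_u|+\bar\ell_u$ if $u$ is covered under both parities.

Otherwise, $u$ is in layer $1$ or $L$ and $\chi(u)=-1$. The conditional mean of $\Phi(x)$ is then $|a_u|+\gamma$ under odd parity, and at most $1/3\le|a_u|-\gamma$ under even parity. In all cases $\E\Phi(x)\le|a_u|+\gamma h_\theta(x)$. As $\norm{x}^2/2-|a_u|\ge-1/2$, this proves \eqref{eq:point}.

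\emph{Case 2: $x$ lies in no $B_u$.} With $a=\max_u|a_u|$, we have
\[
\tfrac12\norm{x}^2-a=\tfrac12\operatorname{dist}(x,\mathcal X)^2-\tfrac12\ge2^{-7}-\tfrac12.
\]
Call $u$ \emph{heavy} if $|a_u|>2^{-9}$, and let $N$ be the number of heavy vertices. By \eqref{eq:orth} and $\norm{x}\le2$,
\[
2^{-18}N^2\le\Bigl(x\cdot\sum_{u\text{ heavy}}\operatorname{sign}(a_u)e_u\Bigr)^2\le4\bigl(N+2^{-21}N^2\bigr),
\]
so $N\le2^{21}$. A given pair of vertices is an edge with probability at most $1/K$. Thus some edge has two heavy ends with probability at most $N^2/K\le2^{-10}$. On that event $\Phi(x)\le a+2+\gamma$, and otherwise $\Phi(x)\le a+2^{-9}+\gamma$. Hence $\E\Phi(x)\le a+3\cdot2^{-9}$. Since $h_\theta(x)=0$, this proves \eqref{eq:point}.

Combining \eqref{eq:dual} and \eqref{eq:point} gives $\Bary(\lambda)\ge C_0-1/2+\gamma(1/L-\ip{h_\theta,\lambda})$. The choice $\gamma=0$ shows that $\lambda^\star$ is optimal, and $\gamma=2^{-9}$ gives the stated inequality.
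\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We may assume $\KL{\nu}{\rho^0}<\infty$. Let $\hat g^k=\sum_iw_i\phi_i^k$ be the average of potentials attached to $g^k$ by \eqref{eq:oracle}. Then
\begin{equation}\label{eq:basic}
\osc g^k\le\tfrac52R^2,\qquad\ip{g^k,\nu}\le\Bary(\nu)+\delta_k,\qquad\Bary(\lambda^k)\le\ip{g^k,\lambda^k}+2\delta_k.
\end{equation}
Write $Y^k=(k+2)\lambda^k$ and $\Delta_k=g^k-g^{k-1}$, so that $\Delta_0=0$. For $k\ge1$, define
\[
D_k=-\ip{\Delta_k,Y^{k-1}},\qquad V_k=V[\hat g^k-\hat g^{k-1}]+4\delta_{k-1},\qquad v_k=\ip{V_k^2,\rho^{k-1}},
\]
and put $V_0=0$ and $v_0=0$. By \eqref{eq:lip}, $V[\hat g^k-\hat g^{k-1}]\le2R^2$. Therefore
\begin{equation}\label{eq:V}
V[\Delta_k]\le V_k\le3R^2.
\end{equation}

\emph{Step 1: stability of the first variations.} We have $\lambda^{k-1}\ge A^*\rho^{k-1}/(k+1)$. Apply Lemma~\ref{lem:radial} to $\phi_i^{k-1}$ and $\phi_i^k$, and average over $i$ using the convexity of $f\mapsto V[f](x)^2$. This gives
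\begin{align*}
\ip{V[\hat g^k-\hat g^{k-1}]^2,\rho^{k-1}}
&\le8R^2(k+1)\bigl(2\Bary(\lambda^{k-1})-\ip{\hat g^{k-1}+\hat g^k,\lambda^{k-1}}\bigr)\\
&\le8R^2(k+1)\bigl(2\delta_{k-1}+\ip{\hat g^{k-1}-\hat g^k,\lambda^{k-1}}\bigr)\\
&\le8R^2\bigl(D_k+4(k+1)\delta_{k-1}\bigr).
\end{align*}
Since $\delta_{k-1}\le R^2/4$, we also have $V_k^2\le V[\hat g^k-\hat g^{k-1}]^2+20R^2\delta_{k-1}$. Hence
\begin{equation}\label{eq:stable}
\frac{v_k}{8R^2}\le D_k+(4k+7)\delta_{k-1}.
\end{equation}

\emph{Step 2: a Lyapunov identity.} Define
\[
G^k=\sum_{j=0}^kg^j-(I-A)g^0\quad(k\ge-1),\qquad P^k=G^{k-1}+(I-A)g^{k-1}\quad(k\ge0).
\]
Then $P^0=0$ and $P^{k+1}-P^k=g^k+(I-A)\Delta_k$, so $\rho^k\propto\rho^0e^{-\eta P^k}$. With $H(\rho)=\eta^{-1}\KL{\rho}{\rho^0}$, every $\rho\in\PS(\Omega)$ therefore satisfies
\begin{equation}\label{eq:gibbs}
\ip{P^k,\rho}+H(\rho)=\ip{P^k,\rho^k}+H(\rho^k)+\eta^{-1}\KL{\rho}{\rho^k}.
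\end{equation}
Consider
\[
M_k=\ip{g^k,Y^k}-\ip{G^k,\rho^k}-H(\rho^k),\qquad\text{for which }M_0=\ip{g^0,\rho^0}.
\]
Let $k\ge1$. Using $Y^k-Y^{k-1}=\rho^k+A^*(\rho^k-\rho^{k-1})$ and \eqref{eq:gibbs}, we find
\begin{align*}
\ip{g^k,Y^k}-\ip{g^{k-1},Y^{k-1}}&=\ip{g^k,\rho^k}+\ip{Ag^k,\rho^k-\rho^{k-1}}-D_k,\\
\ip{G^k,\rho^k}-\ip{G^{k-1},\rho^{k-1}}&=\ip{g^k,\rho^k}+\ip{G^{k-1},\rho^k-\rho^{k-1}},\\
H(\rho^k)-H(\rho^{k-1})&=\eta^{-1}\KL{\rho^k}{\rho^{k-1}}-\ip{P^{k-1},\rho^k-\rho^{k-1}}.
\end{align*}
Moreover,
\[
Ag^k-G^{k-1}+P^{k-1}=Ag^k-g^{k-1}+(I-A)g^{k-2}=A\Delta_k-(I-A)\Delta_{k-1}.
\]
Constants integrate to zero against $\rho^k-\rho^{k-1}$. So, with $f_k=A\Delta_k-\Delta_k(0)-(I-A)\Delta_{k-1}$,
\begin{equation}\label{eq:increment}
M_k-M_{k-1}=\ip{f_k,\rho^k-\rho^{k-1}}-\eta^{-1}\KL{\rho^k}{\rho^{k-1}}-D_k.
\end{equation}

\emph{Step 3: cancellation.} For any $f$, both $|Af-f(0)|$ and $|(I-A)f|$ are at most $V[f]$. By \eqref{eq:V}, $|f_k|\le V_k+V_{k-1}\le6R^2\le1/\eta$. The Gibbs variational inequality, followed by $e^t\le1+t+t^2$ for $|t|\le1$ and $\log(1+t)\le t$, gives
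\[
\ip{f_k,\rho^k}-\eta^{-1}\KL{\rho^k}{\rho^{k-1}}\le\eta^{-1}\log\ip{e^{\eta f_k},\rho^{k-1}}\le\ip{f_k,\rho^{k-1}}+\eta\ip{f_k^2,\rho^{k-1}}.
\]
By \eqref{eq:basic} and \eqref{eq:V}, $\osc(P^{j+1}-P^j)\le\frac{17}2R^2$ for all $j\ge0$. Hence $\rho^{j+1}\le e^{17/80}\rho^j\le\frac32\rho^j$, which yields $\ip{f_k^2,\rho^{k-1}}\le2v_k+3v_{k-1}$. Sum \eqref{eq:increment} over $k$ and use $5\eta=1/(8R^2)$ together with \eqref{eq:stable}:
\begin{equation}\label{eq:sum}
M_T-M_0\le\sum_{k=1}^T(5\eta v_k-D_k)\le\sum_{k=0}^{T-1}(4k+11)\delta_k.
\end{equation}

\emph{Step 4: comparison with $\nu$.} The function $G^T-P^T=g^T-g^{T-1}+Ag^{T-1}$ has oscillation at most $\frac{15}2R^2$. By \eqref{eq:gibbs},
\[
\ip{G^T,\rho^T}+H(\rho^T)\le\ip{G^T,\nu}+H(\nu)+\tfrac{15}2R^2.
\]
Also,
\[
\ip{G^T,\nu}+M_0=\ip[\Big]{g^0+\sum_{k=0}^Tg^k,\nu}+\ip{Ag^0-g^0,\nu}+\ip{g^0,\rho^0-\nu},
\]
and the last two terms sum to at most $2\osc g^0\le5R^2$. Combining these bounds with \eqref{eq:sum} gives
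\[
\ip{g^T,Y^T}\le\ip[\Big]{g^0+\sum_{k=0}^Tg^k,\nu}+H(\nu)+13R^2+\sum_{k=0}^{T-1}(4k+11)\delta_k.
\]
By \eqref{eq:basic}, the left side is at least $(T+2)(\Bary(\lambda^T)-2\delta_T)$. The first term on the right is at most $(T+2)\Bary(\nu)+\delta_0+\sum_{k=0}^T\delta_k$. After rearranging, each $\delta_k$ has coefficient at most $4k+13$. Dividing by $T+2$ proves the theorem.
\end{proof}

\paragraph{Extension to manifolds.} The geometry entered this proof only through Lemma~\ref{lem:radial} and the bounds $\osc\phi\le2R^2$ and $V[\phi_0-\phi_1]\le2R^2$. Consider a closed connected manifold of diameter $D$ with nonnegative sectional curvature, and the cost $\operatorname{dist}^2/2$. Replace $s\mapsto sx$ by a Borel choice of minimizing geodesics $\Gamma_x$ from a base point to $x$, extended to $s\in\R$. The function $s\mapsto\operatorname{dist}^2(\Gamma_x(s),y)/2$ is $D^2$-Lipschitz, and by Toponogov's theorem it becomes concave after subtracting $D^2s^2/2$. With $f_j=-\phi_j\circ\Gamma_x$, inequality \eqref{eq:shift} becomes
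\[
J(\Gamma_x(s))\ge f_0(s)-f_0(s+t)+f_1(s)-f_1(s-t)-D^2t^2.
\]
The same integration gives $AJ(x)\ge t\omega-3D^2t^2$. Also $\osc\phi\le D^2/2$. Thus Lemma~\ref{lem:radial} and Theorem~\ref{thm:main} hold with $R^2=3D^2/2$.

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Let $X\sim\lambda^\star$ and $Z\sim\rho^0$ be independent, let $t=1/(T+2)$, and let $\nu$ be the law of $X'=(1-t)X+tZ$. By convexity, $\nu\in\PS(\Omega)$. Given $X$, the point $X'$ is uniform on a set of volume $t^d|\Omega|$. Hence $\nu\le t^{-d}\rho^0$ and $\KL{\nu}{\rho^0}\le d\log(T+2)$.

The cost is $2R$-Lipschitz in its first argument on $\Omega$, and $\norm{X'-X}\le2Rt$. Gluing $(X',X)$ to an optimal coupling of $\lambda^\star$ and $\mu_i$, for each $i$, gives $\Bary(\nu)\le\Bary(\lambda^\star)+4R^2t$. Finally,
\[
\sum_{k=0}^T(4k+13)\delta_k\le7R^2\sum_{k=0}^T\frac1{k+2}\le7R^2\log(T+2).
\]
Substituting these three bounds into Theorem~\ref{thm:main} gives the result.
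\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
By scaling, take $R=2$. Put $\tau=T^{-p}$, $q=2T$ and $\epsilon=\tau/(2L)$. Use the chain instances with $K$ the smallest even integer at least $\max\{2^{52},256q^3/\epsilon^2\}$. Then $\log(KL)=O_p(\log T)$, so the stated dimension suffices. Part (i) follows from Lemma~\ref{lem:chain}. For part (ii), draw $\theta_2,\dots,\theta_{L-1}$ independently and uniformly from $\Theta$, and condition on the seed of the method.

\emph{Ideal answers.} For $0\le t\le T$, let $\mathcal I_t=\{s\in[L]:s\le t+1\text{ or }s\ge L-t\}$. Let $P_\theta^t$ be the law of $\mu$ when the links $\xi_s$ with $t+1\le s\le L-t-1$ are drawn from $Q_0$ instead. This law depends only on $(\theta_s)_{s\in\mathcal I_t}$. In the \emph{ideal run}, each query $f$ of round $t\in[T]$ receives the answer $\ip{f,P_\theta^t}$. By induction, the queries of round $t$ depend only on $(\theta_s)_{s\in\mathcal I_{t-1}}$, and the output $\widehat\lambda$ depends only on $(\theta_s)_{s\in\mathcal I_T}$.

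\emph{The ideal output is inaccurate.} Since $m\notin\mathcal I_T$, the output is independent of $\theta_m$. The function $h_\theta$ is odd in $\theta_m$, and $-\Theta=\Theta$ because $K$ is even. Hence $\ip{h_\theta,\widehat\lambda}\le0$ with probability at least $1/2$. On this event, Lemma~\ref{lem:chain} gives
\[
\Bary(\widehat\lambda)-\Bary(\lambda^\star)\ge\frac{2^{-9}}L=\frac{2^{-12}R^2}{T+2}.
\]

\emph{The ideal answers are valid.} Fix a query $f$ of round $t$ in the ideal run, and fix a parity. Pass from $P_\theta$ to $P_\theta^t$, both conditioned on that parity, by replacing the links of that parity one at a time. Replacing link $s$ changes the mean of $f$ by
\[
\ip{\tilde f,Q_0}-\ip{\tilde f,Q_{\theta_s,\theta_{s+1}}},
\]
where $\tilde f(\xi_s)\in[-1,1]$ is the average of $f(\mu)$ over $\zeta$ and the other links of that parity. Those links involve neither layer $s$ nor layer $s+1$, and $s,s+1\notin\mathcal I_{t-1}$. So $\tilde f$ is independent of $(\theta_s,\theta_{s+1})$. By Lemma~\ref{lem:hide}, applied conditionally on the other layers, the change exceeds $\epsilon$ in absolute value with probability at most $8\cdot2^{-2T}$. Take a union bound over rounds, queries and links. With probability at least $1-8TL\,2^{-T}$, every ideal answer is within $L\epsilon=\tau/2$ of the true average.

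\emph{Conclusion.} Let the oracle return the ideal answer when it is within $\tau$ of the true average, and the true average otherwise. This oracle is always valid. With probability at least $1/2-8TL\,2^{-T}$, the run is ideal and the inequality in (ii) holds. For large $T$ this probability exceeds $1/3$. Averaging over the seed and then fixing a suitable $\theta$ proves (ii).

\emph{Polynomially many inputs.} Given $\theta$, draw $n=\lceil16T/\tau^2\rceil$ independent inputs from $P_\theta$. The ideal run does not depend on this sample. Apply Hoeffding's inequality to its at most $T2^T$ queries and to the function
\[
\mu\mapsto\frac{W_2^2(\widehat\lambda,\mu)-W_2^2(\lambda^\star,\mu)}{4R^2}\in[-1,1].
\]
Each sample mean is within $\tau/2$ of its expectation, except with probability $2e^{-n\tau^2/8}\le2e^{-2T}$. Thus, with probability $1-o(1)$, the ideal answers are valid for the sampled inputs, and the objective difference between $\widehat\lambda$ and $\lambda^\star$ changes by at most $R^2\tau$. For large $T$, this is at most $2^{-13}R^2/(T+2)$. Fixing $\theta$ and the sample as above completes the proof.
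\end{proof}

\end{document}
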